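\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{tabularx}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Iobs}{I_{\mathrm{obs}}}
\newcommand{\Icom}{I_{\mathrm{com}}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\Acc}{\mathsf{Acc}}
\newcommand{\diag}{\operatorname{diag}}

\title[Global acceleration of EM]{Global Acceleration of Expectation-Maximization from Positivity of the Relaxation Operator}
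\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 62F10, 90C25; Secondary 65K10, 65B99, 94A15}
\keywords{EM algorithm, relaxation operator, spectral gap, global acceleration, mixing distribution, Blahut--Arimoto algorithm}

\begin{document}

\begin{abstract}
Near a nondegenerate maximizer, momentum improves the contraction factor of
the EM algorithm from $1-\lmin$ to $1-\sqrt{\lmin}$, where $\lmin$ is the
spectral gap of the relaxation operator. This gives no information far from
the maximizer, on the boundary, or when the gap vanishes.

We prove a global square-root speedup for models whose parameter is the law
of a latent variable with $d$ values. From the uniform distribution, an
explicit scheme that evaluates the EM map $N$ times has log-likelihood error
\[
O\bigl(\log d\,\log(dN)/N^2\bigr)
\]
for every model and every data set, with an absolute constant. The
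corresponding bound for EM is $(\log d)/N$. At a nondegenerate interior
maximizer, restarts give an explicit basin-entry time and then the factor
$1-c\sqrt{\lmin}$, without knowledge of $\lmin$.

The same method gives a nearly $N^{-2}$ rate for channel capacity and
D-optimal design. Among schemes that treat all coordinates alike, the global
bound for EM is optimal up to one logarithmic factor.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

The expectation--maximization (EM) algorithm \cite{DLR} is slow when much of
the information about the parameter is missing. Wang \cite{Wang} describes
this through the relaxation operator $\cG_{\theta^*}=I-DT(\theta^*)$, where
$T$ is the EM map and $\theta^*$ is a nondegenerate interior maximizer. If
$\lmin$ is its least eigenvalue, EM has asymptotic contraction factor
$1-\lmin$, and momentum tuned to $\lmin$ has factor $1-\sqrt{\lmin}$
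\cite[Theorems 2.9 and 8.5]{Wang}.

The accelerated rate holds only in an unspecified neighbourhood of
$\theta^*$. The accompanying global theorem \cite[Theorem 8.4]{Wang} concerns
plain EM and does not bound the time needed to get there. Neither result
applies when the maximizer lies on the boundary or $\lmin=0$. Both
situations are common when a mixing distribution is estimated on a fine grid.

We show that acceleration holds globally whenever the unknown parameter is
the law of a finite latent variable. This class contains mixture
proportions, nonparametric maximum likelihood on a grid, emission
tomography, Richardson--Lucy deconvolution, and the Blahut--Arimoto
iteration for rate--distortion at a fixed slope. For these models $N$ steps
of EM have error at most $\KL(\theta^*\|\theta_0)/N$. Our
\textbf{E-Accelerator}, an entropic momentum scheme with the same cost per
step, has error
\[
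O\Bigl(\frac{\KL(\theta^*\|\theta_0)}{N^2}\,
\log\frac{N}{\min_j\theta_{0,j}}\Bigr).
\]
No spectral gap, uniqueness, interiority or bound on likelihood ratios is
assumed.

The proof uses a property of the relaxation operator that its spectrum does
not record: its entries are nonnegative, at every point of the parameter
space. This yields an energy law for the accelerated iteration, valid as
long as no coordinate more than doubles in one step. It also shows that no
coordinate ever does.

\paragraph{Relation to prior work.}
The $1/N$ bound goes back to inequalities of Arimoto \cite{Arimoto}, Cover
\cite{Cover} and Csisz\'ar--Tusn\'ady \cite{CT}; see also \cite{AKL} and,
for D-optimal design, \cite{CCLY}. The recent unified analysis of Chu and Li
\cite[Table 1]{ChuLi} gives the same order for the mixture (portfolio) and
design problems. To our knowledge, $1/N$ was the best order known for these
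problems and for channel capacity, among bounds that hold for all data,
depend logarithmically on $d$, and count steps of EM cost. Newton-type
methods need fewer steps at high accuracy, but solve a linear system in
each. We know of no comparable bound for extrapolation methods such as
SQUAREM \cite{VR}.

The usual explanation of the $1/N$ rate is relative smoothness, and that
property alone does not allow acceleration \cite{DTAB}. Aguirre and
Ostrovskii \cite{AO} proved an $\Omega(1/N)$ lower bound even for functions
that are smooth relative to entropy on the simplex, a class that contains
negative mutual information. The accelerated Bregman methods of Hanzely,
Richt\'arik and Xiao \cite{HRX} and of Scieur \cite{Scieur} reach $N^{-2}$
provided that an additional geometric quantity stays bounded. In \cite{HRX}
this is observed numerically on problems of our type.

Nonnegative data have been exploited for acceleration in other problems:
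least squares, by randomized coordinate descent \cite{DLPS}, and packing and
covering linear programs. For the latter, Diakonikolas and Kornowski
\cite{DK} recently obtained a nearly $1/N$ rate by applying mirror-prox to a
game whose payoff is our log-likelihood, with the data weights chosen by an
opponent.

Our iteration is the interior version \cite{AT} of Nesterov's method
\cite{Nesterov}, with two changes. The extrapolation is doubled, as in
implicit Hessian damping \cite{ALP}. The iterates are also kept above a
floor, a standard device that appears in \cite{DK} as well. The averaged
warm start is taken from \cite{CCLY}, and the search over restart periods is
standard \cite{RdA}. The new ingredients are Lemma~\ref{lem:positive}, its
use in Proposition~\ref{prop:energy}, and Lemma~\ref{lem:barrier}.

\paragraph{Organization of the paper.}
Section~\ref{sec:setup} defines the accelerator and states the theorems.
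Section~\ref{sec:positive} derives two consequences of positivity, and
Section~\ref{sec:energy} proves the energy law.
Section~\ref{sec:convergence} turns it into global and local rates.
Section~\ref{sec:discussion} discusses limitations.
Appendix~\ref{app:proofs} completes the proofs of the main theorems.

\section{Setup and Main Results}
\label{sec:setup}

\subsection{Framework and the relaxation operator}

Products, quotients, exponentials, maxima and inequalities of vectors are
taken coordinatewise. We write $\bbR^d_{++}$ for the open positive orthant,
$\Delta_d$ for the probability simplex, $|w|=\sum_jw_j$, and
$a_+=\max(a,0)$. Throughout, $d\ge2$. Relative entropy is extended to
$u\ge0$ and $w>0$ by
\[
\KL(u\|w)=\sum_j\Bigl(u_j\log\frac{u_j}{w_j}-u_j+w_j\Bigr).
\]
Each summand is nonnegative, and $\KL$ is convex in each argument.

A latent variable takes the value $j\in\{1,\dots,d\}$ with unknown
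probability $\theta_j$. Given that value, observation $i$ has known
likelihood $L_{ij}\ge0$. The finitely many observations have weights $p_i>0$
with sum one. We assume only that $L$ has no zero row or column. The
log-likelihood per observation, its gradient and the EM map are
\begin{equation}\label{eq:model}
\ell(\theta)=\sum_ip_i\log(L\theta)_i,\qquad
g_j(\theta)=\sum_i\frac{p_iL_{ij}}{(L\theta)_i},\qquad
T(\theta)=\theta\,g(\theta).
\end{equation}
Let $\theta^*$ be any maximizer of $\ell$ on $\Delta_d$. Since
$\langle\theta,g(\theta)\rangle=1$, the first-order conditions give
$g_j(\theta^*)=1$ whenever $\theta^*_j>0$.

The formulas \eqref{eq:model} make sense on all of $\bbR^d_{++}$, and we
remove the simplex constraint by setting
\begin{equation}\label{eq:F}
F(w)=\ell(w)-|w|,\qquad S(w)=\nabla F(w)=\frac{T(w/|w|)}{w}-1 .
\end{equation}
One evaluation of the score $S$ costs one EM step. Because
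$\log|w|\le|w|-1$, the point $\theta^*$ maximizes $F$ on the orthant, and
\begin{equation}\label{eq:normalize}
\ell(\theta^*)-\ell(w/|w|)\le F(\theta^*)-F(w),
\end{equation}
with equality on $\Delta_d$.

If $\theta^*>0$, the complete and observed information matrices are
$\Icom=\diag(1/\theta^*)$ and $\Iobs=-\nabla^2\ell(\theta^*)$.
Differentiating \eqref{eq:model} gives the relaxation operator of
\cite{Wang},
\[
\cG_{\theta^*}=I-DT(\theta^*)=\Icom^{-1}\Iobs .
\]
Its spectrum lies in $[0,1]$. The direction $\theta^*$, which is
$\Icom$-orthogonal to the simplex, has eigenvalue $1$. Hence the least
eigenvalue $\lmin$ is the same on $\bbR^d$ as on the tangent space of
$\Delta_d$. We put $\|h\|_{\Icom}^2=h^\top\Icom h$.

\subsection{The E-Accelerator}

\begin{definition}[Accelerated run]\label{def:run}
Let $v\in\bbR^d_{++}$, let $N>m\ge2$ be integers, and let $0\le\delta<1$.
The run $\Acc(v;m,N,\delta)$ sets $x_m=z_m=v$, performs
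\begin{equation}\label{eq:run}
\begin{aligned}
y_t&=\frac{(t-1)x_t+4z_t}{t+3},\\
z_{t+1}&=\max\Bigl\{z_t\exp\Bigl(\frac{t}{2m}S(y_t)\Bigr),\ \delta v\Bigr\},\\
x_{t+1}&=\frac{(t-1)x_t+2z_{t+1}}{t+1}
\end{aligned}
\end{equation}
for $t=m,\dots,N-1$, and returns $x_N$.
\end{definition}

\begin{definition}[E-Accelerator]\label{def:E}
Given a positive $\theta_0\in\Delta_d$ and a budget $N\ge2$, put
\begin{equation}\label{eq:m}
\omega=\min_j\theta_{0,j},\qquad m=10\bigl\lceil3\log(N^2/\omega)\bigr\rceil .
\end{equation}
Let $v$ be the average of the first $\min(m,N)$ EM iterates
$\theta_0,T(\theta_0),\dots$. If $N\le m$, return $v$. Otherwise compute
$x_N=\Acc(v;m,N,m^2/N^2)$ and return $x_N/|x_N|$.
\end{definition}

\subsection{Main theorems}

There are four theorems, of which the first is the principal one. They are
proved in Appendix~\ref{app:proofs} from the estimates of
Sections~\ref{sec:positive}--\ref{sec:convergence}.

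\begin{theorem}[Global acceleration]\label{thm:global}
For every model \eqref{eq:model}, every positive $\theta_0\in\Delta_d$ and
every $N\ge2$, the E-Accelerator evaluates $T$ at most $N$ times and returns
$\hat\theta\in\Delta_d$ with
\[
\ell(\theta^*)-\ell(\hat\theta)\le\frac{6m}{N(N-1)}\,\KL(\theta^*\|\theta_0),
\]
where $m$ is given by \eqref{eq:m}. In particular, from the uniform
distribution, error $\varepsilon\in(0,1)$ is reached with
$O\bigl(\sqrt{\log d\,\log(d/\varepsilon)/\varepsilon}\,\bigr)$ evaluations.
\end{theorem}

\begin{remark}[EM itself is slower]
Take $d=2$, one observation, $L=(1,\,1-1/N)$ and the uniform start. After
$N\ge2$ steps of EM the ratio of the second weight to the first is
$(1-1/N)^N\ge1/4$. The error is therefore at least $1/(5N)$.
\end{remark}

The \emph{restarted E-Accelerator} takes a tolerance $\varepsilon\in(0,1)$
and sets $J=\lceil\log(1/\varepsilon)\rceil$. For $K=64,128,256,\dots$ it
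performs the following round.
\begin{enumerate}
\item Let $v$ be the output of the E-Accelerator with uniform start and
budget $JK$.
\item Replace $v$ by $\Acc(v;60,K,0)$, and do so $J$ times in all.
\item Keep $v/|v|$ as the current estimate if its likelihood is the largest
among the rounds so far.
\end{enumerate}

\begin{theorem}[Accelerated two-stage convergence]\label{thm:twostage}
Suppose that $\pi_*=\min_j\theta_j^*>0$ and $\lmin>0$. There is an absolute
constant $C_0$ such that, after at most
\[
C_0\left(\frac{1}{\sqrt{\lmin\pi_*}}\log\frac1{\lmin\pi_*}
+\frac1{\sqrt{\lmin}}\log\frac1\varepsilon\right)
\]
evaluations of $T$, the estimate $\hat\theta$ of the restarted E-Accelerator
satisfies $\ell(\theta^*)-\ell(\hat\theta)\le\varepsilon$ and
$\|\hat\theta-\theta^*\|_{\Icom}^2\le\varepsilon$. The algorithm uses
neither $\lmin$ nor $\pi_*$, and evaluates $\ell$ once per round.
\end{theorem}

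The iteration \eqref{eq:run} also applies to two problems that are not of
the form \eqref{eq:model}.

\begin{theorem}[Channel capacity and optimal design]\label{thm:BA}
Let $m=10\lceil3\log(dN^2)\rceil$ and suppose $N>m$.
\begin{enumerate}[label=(\roman*)]
\item For every finite memoryless channel with $d$ inputs and capacity $C$,
$N$ steps of Blahut--Arimoto cost produce an input law $\hat\theta$ whose
mutual information satisfies
\[
C-\cI(\hat\theta)\le\frac{25\,m\log d}{N(N-1)}.
\]
\item Let the nonzero vectors $b_1,\dots,b_d$ span $\bbR^q$, and let
$\ell(\theta)=q^{-1}\log\det\sum_j\theta_jb_jb_j^\top$. Then $N$ evaluations
of $\nabla\ell$ produce $\hat\theta\in\Delta_d$ with
\[
\max_{\Delta_d}\ell-\ell(\hat\theta)\le\frac{4m\log(md^2)}{N(N-1)}.
\]
\end{enumerate}
\end{theorem}

For the lower bounds, consider a scheme that queries $T$ at
$w^1,\dots,w^N\in\bbR^d_{++}$ and returns $\hat\theta=w^{N+1}\in\Delta_d$.
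Call it \emph{coordinatewise} if
\[
w^k_j=\phi_k\bigl(w^1_j,T(w^1)_j,\dots,w^{k-1}_j,T(w^{k-1})_j\bigr),
\qquad 1\le k\le N+1,
\]
for functions $\phi_k$ that do not depend on $j$. The $\phi_k$ may depend on
$L$ and $p$ in any way. The class thus contains every linear extrapolation
of EM from the uniform start, however its coefficients are chosen. Examples
are both update rules of \cite{Wang}, SQUAREM and Anderson mixing. It also
contains our two accelerators with uniform start.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $N\ge1$ and $d=2N+2$, and let $\theta_0$ be uniform.
\begin{enumerate}[label=(\roman*)]
\item There is a model \eqref{eq:model} with $\KL(\theta^*\|\theta_0)\le1/4$
on which every coordinatewise scheme with $N$ queries has
\[
\ell(\theta^*)-\ell(\hat\theta)\ge\frac1{32(N+1)^2}.
\]
\item For every $\kappa\in(0,1)$ there is a model \eqref{eq:model} with
$\theta^*>0$, $\theta^*\ne\theta_0$ and $\lmin\ge\kappa$ on which every such
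scheme has
\[
\|\hat\theta-\theta^*\|_\infty\ge
\Bigl(\frac{1-\sqrt\kappa}{1+\sqrt\kappa}\Bigr)^{N}\|\theta_0-\theta^*\|_\infty .
\]
\end{enumerate}
\end{theorem}

\section{The Relaxation Operator: Positivity}
\label{sec:positive}

For the function \eqref{eq:F}, the negative Hessian is
\begin{equation}\label{eq:H}
H(w)=L^\top\diag\bigl(p/(Lw)^2\bigr)L,\qquad\text{and}\qquad H(w)w=g(w)=1+S(w).
\end{equation}
Consequently the matrix with entries
\[
\delta_{jl}-\frac{\partial\log T_j}{\partial\log w_l}=\frac{H_{jl}(w)\,w_l}{g_j(w)}
\]
is a Markov kernel at every $w$. At an interior maximizer it equals
$\cG_{\theta^*}^\top$. It describes the familiar data-augmentation chain,
which passes from a latent value to an observation and back; compare
\cite{LWK}. The next definition isolates what we need from this structure.

\begin{definition}[Positive type]\label{def:positive}
Let $F:[0,\infty)^d\to[-\infty,\infty)$ be concave, and finite and $C^2$ on
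$\bbR^d_{++}$. Put $S=\nabla F$ and $H=-\nabla^2F$. We say that $F$ is of
\emph{positive type} if, on $\bbR^d_{++}$,
\begin{enumerate}[label=(P\arabic*)]
\item every entry of $H(w)$ is nonnegative;
\item $H(w)w\le1+S(w)_+$;
\item each coordinate $S_j$ is a convex function.
\end{enumerate}
\end{definition}

By \eqref{eq:model} and \eqref{eq:H}, the function \eqref{eq:F} is of
positive type. Until the end of Section~\ref{sec:master}, $F$ is any
function of positive type, and \eqref{eq:run} is run with its score.

\paragraph{First consequence: the score rises slowly.}
Increasing some coordinates, by any amount, cannot raise the score. Only a
decrease can do so.

\begin{lemma}[One-sided stability]\label{lem:slow}
If $w\in\bbR^d_{++}$, $c\ge1$ and $w'\ge w/c$, then
\[
1+S(w')_+\le c\,\bigl(1+S(w)_+\bigr).
\]
\end{lemma}

\begin{proof}
By (P1), $S(w')\le S(w/c)$. By (P2), the function
$\varphi(s)=S_j(e^{-s}w)$ satisfies $\varphi'\le1+\varphi_+$. Apply
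Gr\"onwall's inequality to the Lipschitz function $1+\varphi_+$ on
$[0,\log c]$.
\end{proof}

\paragraph{Second consequence: a change of base point.}
An accelerated step is measured in the Fisher metric at one point $z$, while
the curvature is evaluated at another point $w$. The ratios $z_j/w_j$ can be
large, which is the obstacle to acceleration in this geometry. Positivity
confines the loss to a single term, with coefficient exactly one.

\begin{lemma}[Positivity inequality]\label{lem:positive}
Let $H$ be symmetric and positive semidefinite with nonnegative entries, and
write $\|h\|_H^2=h^\top Hh$. If $z>0$, $-z\le h\le z$ and $w\in\bbR^d$, then
\[
\|h\|_H^2-\|z-w\|_H^2\le2\sum_j\frac{h_j^2}{z_j}\,(Hw)_j .
\]
\end{lemma}

\begin{proof}
Put $\zeta=h/z$ and $a=\zeta^2z$. Expanding $\|z-w-a\|_H^2\ge0$ gives
\[
\|h\|_H^2-\|z-w\|_H^2\le\|h\|_H^2+\|a\|_H^2-2a^\top Hz+2a^\top Hw .
\]
By symmetry of $H$, the first three terms on the right add up to
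\[
\sum_{j,l}H_{jl}z_jz_l
\bigl(\zeta_j\zeta_l+\zeta_j^2\zeta_l^2-\zeta_j^2-\zeta_l^2\bigr).
\]
Since $|\zeta_j\zeta_l|\le1$, each bracket is at most
$2|\zeta_j\zeta_l|-\zeta_j^2-\zeta_l^2\le0$. The remaining term
$2a^\top Hw$ is the claimed bound.
\end{proof}

\section{Global Energy Law for the Accelerated Iteration}
\label{sec:energy}

From now on $m$ is a multiple of $10$ and $m\ge50$. Put
\[
A_t=\frac{t(t-1)}{4m},\qquad \alpha_t=A_{t+1}-A_t=\frac t{2m}.
\]
The two averaging steps of \eqref{eq:run} then read
\begin{equation}\label{eq:weights}
(A_t+2\alpha_t)y_t=A_tx_t+2\alpha_tz_t,\qquad
A_{t+1}x_{t+1}=A_tx_t+\alpha_tz_{t+1}.
\end{equation}
The usual scheme has $\alpha_t$ in place of $2\alpha_t$. The factor $2$
produces the difference of squares that appears in
Lemma~\ref{lem:positive}.

Call a time $t\ge m$ \emph{safe} if $S_j(x_t)\le m/t$ for all $j$.

\begin{proposition}[Energy law]\label{prop:energy}
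Let $u\in\bbR^d_{++}$ satisfy $u\ge\delta v$, and define
\[
\cE_t=A_t\bigl(F(u)-F(x_t)\bigr)+\KL(u\|z_t).
\]
If $t<N$ is safe, then $\cE_{t+1}\le\cE_t$.
\end{proposition}

\begin{proof}
Drop the index $t$ and mark index $t+1$ by a prime. Put
\[
\tau=\alpha/A'=\frac2{t+1},\qquad h=z'-z,\qquad e=x'-y,\qquad
w_s=y+se\quad(0\le s\le1).
\]

\textbf{Step 1: consequences of safety.}
Both $y$ and $x'$, and hence all $w_s$, are at least $\frac{t-1}{t+3}x$.
Lemma~\ref{lem:slow} and $t\ge m\ge50$ give
\[
S(w_s)_+\le\frac{t+3}{t-1}\Bigl(1+\frac mt\Bigr)-1
=\frac mt+\frac{4(t+m)}{t(t-1)}\le\frac{m+9}t .
\]
By (P2), $H(w_s)w_s\le3$. Also $\alpha S(y)\le(m+9)/(2m)<\log2$. Since
$z\ge\delta v$, it follows that $0<z'\le2z$, so $-z\le h\le z$. The second
derivative of $r\log r$ is at least $1/(2z_j)$ on $(0,2z_j]$, and therefore
\begin{equation}\label{eq:KLlower}
\KL(z'\|z)\ge\frac14\sum_j\frac{h_j^2}{z_j}.
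\end{equation}

\textbf{Step 2: the linear terms.}
Let $B(w)=F(y)+\langle S(y),w-y\rangle-F(w)$. This function is convex and
nonnegative. By \eqref{eq:weights} and the definition of $\KL$,
\begin{align*}
AF(x)+\alpha F(u)-A'F(x')
&=\alpha\langle S(y),u-z'\rangle+A'B(x')-AB(x)-\alpha B(u),\\
\KL(u\|z')-\KL(u\|z)&=\langle\log(z'/z),z'-u\rangle-\KL(z'\|z).
\end{align*}
The left sides add up to $\cE'-\cE$. The $j$th coordinate of
$\log(z'/z)-\alpha S(y)$ vanishes unless the floor is active. In that case
it is nonnegative and $z'_j=\delta v_j\le u_j$. Thus
$\langle\log(z'/z)-\alpha S(y),z'-u\rangle\le0$, and
\begin{equation}\label{eq:linear}
\cE'-\cE\le A'B(x')-AB(x)-\KL(z'\|z).
\end{equation}

\textbf{Step 3: the curvature terms.}
Convexity of $B$ and Taylor's formula at $y$ give
\begin{align*}
A'B(x')-AB(x)
&\le A\langle\nabla B(x'),x'-x\rangle+\alpha B(x')\\
&=\int_0^1e^\top H(w_s)\bigl[A(x'-x)+\alpha(1-s)e\bigr]\,ds\\
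&=\alpha\int_0^1e^\top H(w_s)(z'-w_s)\,ds .
\end{align*}
The last line uses $A(x'-x)=\alpha(z'-x')$ and $(1-s)e=x'-w_s$.
Subtracting the two identities in \eqref{eq:weights} gives
$e=\tau(h-(z-y))$. Since $z-y=z-w_s+se$, we obtain
\[
e=\frac{\tau}{1+s\tau}\bigl(h-(z-w_s)\bigr),\qquad z'-w_s=h+(z-w_s).
\]
Lemma~\ref{lem:positive}, Step 1 and $\alpha\tau\le1/m$ now yield
\[
A'B(x')-AB(x)\le\int_0^1\frac{\alpha\tau}{1+s\tau}
\Bigl(\|h\|_{H(w_s)}^2-\|z-w_s\|_{H(w_s)}^2\Bigr)ds
\le\frac6m\sum_j\frac{h_j^2}{z_j}.
\]
As $6/m\le1/4$, the claim follows from \eqref{eq:KLlower} and
\eqref{eq:linear}.
\end{proof}

\section{Convergence Analysis: Global and Local Rates}
\label{sec:convergence}

\subsection{Global accelerated convergence}
\label{sec:master}

It remains to show that every time is safe. By Lemma~\ref{lem:slow}, a score
that crosses the threshold must have been large for many preceding steps.
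During those steps the corresponding coordinate of $z$ grows geometrically.
The floor and the energy law leave too little room for this growth.

\begin{lemma}[Growth before an unsafe time]\label{lem:barrier}
Suppose that $S(v)\le2/5$ and that $k\le N$ is the first unsafe time. Then
there are a coordinate $j$ and a time $t\in[m,k]$ such that
\[
\log\frac{z_{k,j}}{z_{t,j}}\ge\frac m{30}-\frac43 .
\]
\end{lemma}

\begin{proof}
Put $R=m/10\ge5$. Choose $j$ with $S_j(x_k)>m/k$, and write $a_t=S_j(x_t)$.

Let $t=k-r\in[m,k]$. By \eqref{eq:weights}, $x_k\ge(A_t/A_k)x_t$, and
\[
\frac{A_t}{A_k}=\Bigl(1-\frac rk\Bigr)\Bigl(1-\frac r{k-1}\Bigr)\ge1-\frac{2r}{k-1}.
\]
Lemma~\ref{lem:slow} therefore gives
\begin{equation}\label{eq:past}
(a_{k-r})_+>\frac mk-\frac{2r(k+m)}{k(k-1)}\ge\frac{m-5r}k .
\end{equation}
If $k\le m+R$, the choice $r=k-m$ gives $(a_m)_+>5/11$, contrary to
$S(v)\le2/5$. Hence $s:=k-R>m$. For $0\le r\le R$ the right side of
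\eqref{eq:past} is positive, so it is a lower bound for $a_{k-r}$ itself.

We transfer this bound to the query points. For $t>m$, \eqref{eq:run} gives
$z_t-x_t=\frac{t-2}2(x_t-x_{t-1})$, and so
\[
y_t=x_t+\frac{2(t-2)}{t+3}\,(x_t-x_{t-1}).
\]
A convex function lies above the extension of any of its chords. By (P3),
\[
tS_j(y_t)\ge ta_t+c_t(a_t-a_{t-1}),\qquad
c_t=\frac{2t(t-2)}{t+3}=2t-10+\frac{30}{t+3}.
\]
We have $c_t\ge0$ and $c_{t+1}-c_t\le2$. Also $c_{s+1}a_s\le2sa_s\le2m$,
because $s$ is safe. Since $a_t>0$ on $[s,k]$, summation by parts gives
\[
\sum_{t=s+1}^{k-1}tS_j(y_t)\ge\sum_{t=s+1}^{k-1}(t-2)a_t-2m .
\]
In this range $(t-2)/k\ge1-(R+1)/(11R)\ge8/9$. By \eqref{eq:past}, the right
side is at least
\[
\frac89\sum_{r=1}^{R-1}(m-5r)-2m=\frac23m(R-1)-2m .
\]
Finally, $\log(z_{t+1,j}/z_{t,j})\ge tS_j(y_t)/(2m)$ by \eqref{eq:run}.
Summing gives $\log(z_{k,j}/z_{s+1,j})\ge(R-4)/3$, as required.
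\end{proof}

\begin{proposition}[Global estimate]\label{prop:master}
Let $F$ be of positive type with a maximizer $u^*\in[0,1]^d$. Let $N>m$,
$\omega>0$ and $v\in[\omega/m,1]^d$, and put
\[
E=\KL(u^*\|v)+\frac m2\bigl(F(u^*)-F(v)\bigr).
\]
Suppose that
\begin{equation}\label{eq:conditions}
S(v)\le\frac25,\qquad m\ge30\log\frac{N^2}\omega,\qquad m\ge8(E+1).
\end{equation}
Then $x_N=\Acc(v;m,N,m^2/N^2)$ satisfies
\[
F(u^*)-F(x_N)\le\frac{4mE}{N(N-1)}.
\]
\end{proposition}

\begin{proof}
Put $\delta=m^2/N^2$, $\gamma=F(u^*)-F(v)$ and $u=(1-\delta)u^*+\delta v$.
Concavity of $F$ gives $0\le F(u^*)-F(u)\le\delta\gamma$, and convexity of
$\KL$ gives $\KL(u\|v)\le\KL(u^*\|v)$. Both $A_m$ and $\delta A_N$ are at
most $m/4$. If $k\le N$ and all times before $k$ are safe,
Proposition~\ref{prop:energy} thus gives
\begin{equation}\label{eq:bounded}
A_k\bigl(F(u^*)-F(x_k)\bigr)+\KL(u\|z_k)\le\cE_m+A_k\delta\gamma\le E .
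\end{equation}

Suppose there is a first unsafe time $k\le N$. For $a\ge0$ and $b>0$ we have
$a\log(a/b)-a+b\ge b/2-a\log2$, since the difference is $\KL(a\|b/2)$. As
$u_j\le1$, \eqref{eq:bounded} implies $z_{k,j}\le2(E+1)\le m/4$ for all $j$.
The floor gives $z_{t,j}\ge\delta\omega/m=m\omega/N^2$ for all $t$ and $j$.
Hence
\[
\log\frac{z_{k,j}}{z_{t,j}}\le\log\frac{N^2}{4\omega}
\le\frac m{30}-\log4<\frac m{30}-\frac43,
\]
which contradicts Lemma~\ref{lem:barrier}. So every time is safe, and
\eqref{eq:bounded} holds with $k=N$.
\end{proof}

\subsection{Local linear convergence}

We return to the function \eqref{eq:F} and assume $\pi_*>0$ and $\lmin>0$.
Near $\theta^*$ the energy bounds $z_t$ on both sides. The floor is then
unnecessary, and $m$ can be an absolute constant. Write
\[
\gamma(w)=F(\theta^*)-F(w),\qquad
\cB=\bigl\{w:\tfrac34\theta^*\le w\le\tfrac54\theta^*\bigr\}.
\]

\begin{lemma}[Error--distance comparison]\label{lem:local}
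For $w\in\cB$,
\[
\gamma(w)\ge\frac8{25}\lmin\|w-\theta^*\|_{\Icom}^2\ge\frac{\lmin}3\KL(\theta^*\|w).
\]
For $w\in\bbR^d_{++}\setminus\cB$, we have $\KL(\theta^*\|w)>\pi_*/50$ and
$\gamma(w)>\lmin\pi_*/50$.
\end{lemma}

\begin{proof}
Both $\gamma$ and $\KL(\theta^*\|\cdot)$ are convex and vanish with their
gradients at $\theta^*$. On $\cB$, \eqref{eq:H} gives
$H(w)\succeq\frac{16}{25}\Iobs\succeq\frac{16}{25}\lmin\Icom$. The Hessian
$\diag(\theta^*/w^2)$ of $\KL(\theta^*\|\cdot)$ lies between
$\frac{16}{25}\Icom$ and $\frac{16}9\Icom$ there. Taylor's formula proves
the first claim, and also
$\KL(\theta^*\|w)\ge\frac8{25}\|w-\theta^*\|_{\Icom}^2$ on $\cB$. On the
boundary of $\cB$ we have $\|w-\theta^*\|_{\Icom}^2\ge\pi_*/16$. Convexity
along rays from $\theta^*$ gives the second claim.
\end{proof}

\begin{proposition}[Local contraction]\label{prop:local}
If $\gamma(v)\le\lmin\pi_*/900$ and the integer $K$ is at least
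$110/\sqrt{\lmin}$, then $x_K=\Acc(v;60,K,0)$ satisfies
$\gamma(x_K)\le e^{-1}\gamma(v)$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:local}, $v\in\cB$. Hence $g(v)\le\frac43g(\theta^*)$ and
$S(v)\le1/3$. Take $u=\theta^*$ in Proposition~\ref{prop:energy}. Since
$A_{60}<15$ and $\lmin\le1$,
\[
\cE_{60}\le15\gamma(v)+\frac{3\gamma(v)}{\lmin}
\le\frac{18\gamma(v)}{\lmin}\le\frac{\pi_*}{50}.
\]
Suppose there is a first unsafe time $k\le K$. For $t\le k$ we have
$\KL(\theta^*\|z_t)\le\cE_t\le\pi_*/50$, so $z_t\in\cB$. Then all ratios
$z_{k,j}/z_{t,j}$ are at most $5/3<e^{2/3}$, contradicting
Lemma~\ref{lem:barrier} with $m=60$. Thus every time is safe, and
\[
\gamma(x_K)\le\frac{\cE_{60}}{A_K}\le\frac{4320\,\gamma(v)}{\lmin K(K-1)}
\le\frac{4320}{110\cdot109}\,\gamma(v)\le e^{-1}\gamma(v).\qedhere
\]
\end{proof}

\subsection{Comparison with earlier guarantees}

Table~\ref{tab:comparison} lists the number of steps needed for error
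$\varepsilon$, up to constants. The global bounds refer to the uniform
start.

\begin{table}[htbp]
\centering
\caption{Guarantees for the model \eqref{eq:model}, with $\mu=\lmin\pi_*$.}
\label{tab:comparison}
\renewcommand{\arraystretch}{1.3}
\begin{tabularx}{\textwidth}{@{}ll>{\raggedright\arraybackslash}X@{}}
\toprule
\textbf{Method} & \textbf{Steps} & \textbf{Requirements}\\
\midrule
EM \cite{Cover,AKL,ChuLi} & $\varepsilon^{-1}\log d$ & None\\
Momentum \cite{Wang} & $\lmin^{-1/2}\log(1/\varepsilon)$ &
$\mu>0$; $\lmin$ known; start near $\theta^*$\\
\midrule
Theorem~\ref{thm:global} & $\varepsilon^{-1/2}\sqrt{\log d\,\log(d/\varepsilon)}$ & None\\
Theorem~\ref{thm:twostage} & $\mu^{-1/2}\log(1/\mu)+\lmin^{-1/2}\log(1/\varepsilon)$ & $\mu>0$\\
\bottomrule
\end{tabularx}
\end{table}

\section{Discussion}
\label{sec:discussion}

\subsection{Scope}

The local theory of \cite{Wang} applies to all regular latent-variable
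models. Our global theory needs positive type, and in particular concavity.
It covers a mixing law on an arbitrarily fine grid of components, at a cost
polylogarithmic in the grid size. It does not cover the nonconcave problem
of moving a fixed number of component means and variances.

We have not optimized the constants, and we report no experiments. The bound
of Theorem~\ref{thm:global} is smaller than the EM bound once $N>6m+1$. When
$\lmin$ is known and the start is close to $\theta^*$, tuned momentum has a
better constant in the exponent than Theorem~\ref{thm:twostage}.

\subsection{Open problems}

On the model of Theorem~\ref{thm:lower}(i), the upper and lower bounds differ
by a factor of order $\log N$. We do not know whether the factor $m$ in
Theorem~\ref{thm:global} can be replaced by a constant. We also do not know
whether a scheme that is not coordinatewise can improve the exponent $2$
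while keeping polylogarithmic dependence on $d$.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:global} (Global acceleration)}

Let $\theta_s=T^s(\theta_0)$ and $D=\KL(\theta^*\|\theta_0)$, so that
$D\le\log(1/\omega)$. We first recall Cover's inequality \cite{Cover}. If
$\theta_j^*>0$, the numbers $p_iL_{ij}/(L\theta^*)_i$ sum over $i$ to
$g_j(\theta^*)=1$. By Jensen's inequality,
\[
\log g_j(\theta_s)\ge\sum_i\frac{p_iL_{ij}}{(L\theta^*)_i}
\log\frac{(L\theta^*)_i}{(L\theta_s)_i}.
\]
Multiplying by $\theta_j^*$ and summing over $j$ gives
\[
\KL(\theta^*\|\theta_s)-\KL(\theta^*\|\theta_{s+1})\ge\ell(\theta^*)-\ell(\theta_s)\ge0 .
\]
By telescoping and convexity, the average $v$ in Definition~\ref{def:E}
satisfies
\[
\ell(\theta^*)-\ell(v)\le\frac D{\min(m,N)},\qquad \KL(\theta^*\|v)\le D .
\]
If $N\le m$, this proves the theorem.

Let $N>m$. Note that $m\ge70$, since $N^2/\omega\ge8$. We apply
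Proposition~\ref{prop:master} with $u^*=\theta^*$. Clearly
$\omega/m\le v\le1$, and the second condition in \eqref{eq:conditions} holds
by \eqref{eq:m}. Each $g_j$ is a sum of log-convex functions and is
therefore log-convex. As in \cite{CCLY},
\begin{equation}\label{eq:warm}
\log g_j(v)\le\frac1m\sum_{s<m}\log g_j(\theta_s)
=\frac1m\log\frac{\theta_{m,j}}{\theta_{0,j}}
\le\frac{\log(1/\omega)}m\le\frac1{30}.
\end{equation}
Hence $S(v)\le2/5$. Finally $E\le3D/2$, so
$8(E+1)\le12\log(1/\omega)+8\le m$. Proposition~\ref{prop:master} and
\eqref{eq:normalize} give the stated bound. The warm start evaluates $T$
fewer than $m$ times, and the accelerated run evaluates it $N-m$ times.
\qed

\subsection{Proof of Theorem~\ref{thm:twostage} (Two-stage convergence)}

Put $\mu=\lmin\pi_*$, so that $2\le d\le1/\mu$. By Theorem~\ref{thm:global},
the E-Accelerator with uniform start and budget $N$ has error
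$O(\log(1/\mu)\log(N/\mu)/N^2)$. This is at most $\mu/900$ for all
\[
N\ge N_0:=C_1\mu^{-1/2}\log(1/\mu),
\]
where $C_1$ is an absolute constant.

Let $K_0=\max(N_0/J,\,110/\sqrt{\lmin})$, and consider the first round with
$K\ge K_0$. Its first step produces $v$ with $\gamma(v)\le\mu/900$. Applying
Proposition~\ref{prop:local} $J$ times, we see that its second step ends
with $\gamma(v)\le\varepsilon\mu/900$. By \eqref{eq:normalize}, from this
round on the estimate satisfies
\[
\gamma(\hat\theta)=\ell(\theta^*)-\ell(\hat\theta)\le\varepsilon\mu/900 .
\]
Lemma~\ref{lem:local} then gives $\hat\theta\in\cB$ and
$\|\hat\theta-\theta^*\|_{\Icom}^2\le\varepsilon$.

A round costs at most $2JK$ evaluations of $T$, and the round in question
has $K\le2K_0$. The total cost up to its end is at most $8JK_0$. Since
$J\le1+\log(1/\varepsilon)$, this has the stated form.
\qed

\subsection{Proof of Theorem~\ref{thm:BA} (Capacity and design)}

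In both parts $\theta_0$ is uniform, $\omega=1/d$, and $v$ is the average of
the first $m$ iterates of the classical algorithm. Thus $\omega/m\le v\le1$,
and the second condition in \eqref{eq:conditions} holds.

\medskip\noindent\textbf{Part (i).}
Let $W_{ij}$ be the probability of output $i$ given input $j$, and delete
any zero rows. Put
\[
\psi_j(w)=\sum_iW_{ij}\log\frac{W_{ij}}{(Ww)_i}.
\]
Each $\psi_j$ is convex, and $\cI(\theta)=\langle\theta,\psi(\theta)\rangle$
is concave. The Blahut--Arimoto step \cite{Arimoto,Blahut} is
$\theta_{s+1}=\theta_se^{\psi(\theta_s)}/Z_s$, where $Z_s$ normalizes. For
$\theta'\in\Delta_d$ and positive $\theta\in\Delta_d$,
\begin{equation}\label{eq:BAidentity}
\langle\theta',\psi(\theta)\rangle=\cI(\theta')+\KL(W\theta'\|W\theta).
\end{equation}
Take $\theta=\theta_s$. The choice $\theta'=\theta^*$, a capacity-achieving
law, and the choice $\theta'=\theta_{s+1}$, combined with data processing,
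give Arimoto's inequalities
\[
\KL(\theta^*\|\theta_s)-\KL(\theta^*\|\theta_{s+1})\ge C-\log Z_s,
\qquad \log Z_s\le\cI(\theta_{s+1})\le C .
\]
We also have $C-\cI(\theta_0)\le\log d$ and
$\psi(\theta_s)=\log(\theta_{s+1}/\theta_s)+\log Z_s$. Telescoping and
convexity give
\[
\KL(\theta^*\|v)\le\log d,\qquad C-\cI(v)\le\frac{2\log d}m,\qquad
\psi(v)\le C+\frac{\log d}m .
\]
Compute $\bar C=\max_j\psi_j(v)$. So far $\psi$ has been evaluated $m$
times. By \eqref{eq:BAidentity}, $\bar C\ge C$. Hence $b=\bar C-C$ lies in
$[0,(\log d)/m]$, and $b\le1/30$.

Define $F(w)=\langle w,\psi(w)\rangle+(1-\bar C)|w|$, extended continuously
to the closed orthant. Then
\[
S=\psi-\bar C,\qquad H(w)=W^\top\diag(1/Ww)\,W,\qquad H(w)w=1 .
\]
So $F$ is of positive type and $S(v)\le0$. For $\theta\in\Delta_d$ and
$r>0$,
\begin{equation}\label{eq:ray}
F(r\theta)=r\bigl(\cI(\theta)-\bar C+1-\log r\bigr)\le e^{\cI(\theta)-\bar C},
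\end{equation}
with equality at $r=e^{\cI(\theta)-\bar C}$. Thus $u^*=e^{-b}\theta^*$
maximizes $F$, and
\[
F(u^*)-F(v)=e^{-b}-1+b+C-\cI(v)\le\frac{3\log d}m,\qquad
\KL(u^*\|v)\le\log d+b .
\]
Hence $E\le3\log d$, and $8(E+1)\le m$. Apply
Proposition~\ref{prop:master}, and put $\hat\theta=x_N/|x_N|$ and
$\Gamma=C-\cI(\hat\theta)$. By \eqref{eq:ray},
\[
1-e^{-\Gamma}\le e^{1/30}\,\frac{12m\log d}{N(N-1)} .
\]
The right side is below $1/2$, because $N>m\ge30\log d$. Therefore
$\Gamma\le2(1-e^{-\Gamma})$, and $24e^{1/30}<25$ gives the claim.

\medskip\noindent\textbf{Part (ii).}
Put $M(w)=\sum_jw_jb_jb_j^\top$ and $F(w)=\ell(w)-|w|$. The function $\ell$
is concave and $\ell(rw)=\ell(w)+\log r$. So a maximizer $\theta^*$ of
$\ell$ on $\Delta_d$ maximizes $F$, and \eqref{eq:normalize} holds. With
$g=\nabla\ell$,
\[
g_j=\frac{b_j^\top M^{-1}b_j}q,\qquad
H_{jl}=\frac{(b_j^\top M^{-1}b_l)^2}q,\qquad
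H(w)w=g(w),\qquad \langle w,g(w)\rangle=1 .
\]
The function $1/g_j(w)=q\min\{h^\top M(w)h:h^\top b_j=1\}$ is positive and
concave. Hence $g_j$ is log-convex, and $F$ is of positive type.

The classical iteration is $\theta_{s+1}=\theta_sg(\theta_s)$, and
\eqref{eq:warm} holds for it. It gives
$S(v)\le d^{1/m}-1\le2(\log d)/m\le2/5$. By concavity,
\[
F(\theta^*)-F(v)\le\langle g(v),\theta^*-v\rangle\le\frac{2\log d}m .
\]
Also $\KL(\theta^*\|v)\le\log(md)$. Thus $E\le\log(md^2)$, and
$8(E+1)\le8\log N+16\log d+8\le m$. Proposition~\ref{prop:master} and
\eqref{eq:normalize} finish the proof.
\qed

\subsection{Proof of Theorem~\ref{thm:lower} (Lower bounds)}

We realize the classical tridiagonal construction for quadratics
\cite{Nesterov} as a deconvolution problem. Let $P$ be the $(d+1)\times d$
matrix defined by
\[
(Pw)_i=\tfrac12(w_{i-1}+w_i),\qquad w_0=w_{d+1}=0 .
\]
It is injective, and its columns sum to one.

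In both models below, for $2\le j\le d-1$ the value $T(w)_j$ is one fixed
function of $(w_{j-1},w_j,w_{j+1})$. In a coordinatewise scheme $w^1$ is a
constant vector. By induction, $w^k$ is constant on $\{k,\dots,d+1-k\}$.
Since $d=2N+2$,
\begin{equation}\label{eq:flat}
\hat\theta_{N+1}=\hat\theta_{N+2},\qquad\text{so}\qquad
\|\hat\theta-\theta^*\|_\infty\ge\tfrac12\bigl|\theta^*_{N+1}-\theta^*_{N+2}\bigr| .
\end{equation}

\medskip\noindent\textbf{Part (i).}
Take $L=P$, $\theta_j^*=(1+(-1)^j/2)/d$ and $p=P\theta^*$. Then $p_i=1/d$
for $2\le i\le d$, so \eqref{eq:flat} applies and gives
$\|\hat\theta-\theta^*\|_\infty\ge1/(2d)$. The $\chi^2$ divergence of
$\theta^*$ from $\theta_0$ is $1/4$, which bounds
$\KL(\theta^*\|\theta_0)$.

For any vector $h$, telescoping from either end shows that $|h_j|$ is at
most $2\sum_{i\le j}|(Ph)_i|$ and at most $2\sum_{i>j}|(Ph)_i|$. Hence
$\|h\|_\infty\le\|Ph\|_1$. On $\Delta_d$ we have
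$\ell(\theta^*)-\ell(\theta)=\KL(P\theta^*\|P\theta)$, so $\theta^*$ is the
maximizer. By Pinsker's inequality,
\[
\ell(\theta^*)-\ell(\hat\theta)\ge\tfrac12\|P(\hat\theta-\theta^*)\|_1^2
\ge\frac1{8d^2}=\frac1{32(N+1)^2}.
\]

\medskip\noindent\textbf{Part (ii).}
For small $\sigma>0$, with $e_j$ the standard basis vectors, take
\[
L=\begin{pmatrix}(1-\kappa)P\\ \kappa I\end{pmatrix},\qquad
p=L\theta_0+\sigma\begin{pmatrix}0\\ e_1-e_d\end{pmatrix}.
\]
The perturbation affects only $T_1$ and $T_d$, so \eqref{eq:flat} applies.
At $\sigma=0$ the maximizer is $\theta_0$, and the relaxation operator is
\[
\cG_0=\kappa I+(1-\kappa)Q,\qquad Q=d^{-1}P^\top\diag(1/P\theta_0)\,P\succ0 .
\]
Rows $2,\dots,d-1$ of $Q$ have the entries $(\frac14,\frac12,\frac14)$
around the diagonal. The implicit function theorem, applied to
$g(\theta^*)=1$, gives
\[
\theta^*=\theta_0+\sigma h+o(\sigma),\qquad \cG_0h=e_1-e_d .
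\]
By continuity, $\theta^*>0$ and $\lmin>\kappa$ for small $\sigma$.

Define $\nu>0$ by $e^{-\nu}=(1-\sqrt\kappa)/(1+\sqrt\kappa)$, so that
$\cosh\nu=(1+\kappa)/(1-\kappa)$. Let
\[
f_j=(-1)^j\cosh\Bigl(\nu\Bigl(j-\frac{d+1}2\Bigr)\Bigr).
\]
For $2\le j\le d-1$ we have $(Qf)_j=\frac12(1-\cosh\nu)f_j$, and hence
$(\cG_0f)_j=0$. The vector $f$ is odd under the reflection $j\mapsto d+1-j$,
which commutes with the invertible matrix $\cG_0$. Thus $\cG_0f$ is a
nonzero multiple of $e_1-e_d$, and $h$ is a nonzero multiple of $f$. It
follows that
\[
\lim_{\sigma\to0}
\frac{\frac12|\theta^*_{N+1}-\theta^*_{N+2}|}{\|\theta_0-\theta^*\|_\infty}
=\frac{\cosh(\nu/2)}{\cosh(\nu N+\nu/2)}>e^{-\nu N}.
\]
For small $\sigma$ the claim now follows from \eqref{eq:flat}.
\qed

\end{document}
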